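# Reductions, implications, conflicts, and the hypergraphic bound for Steiner trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rehfeldt and Koch strengthened the reduction techniques for the Steiner tree problem in graphs (SPG) by implied profits and by edge conflicts. This article asks whether these two concepts achieve anything that a sufficiently deep enumeration with ordinary distances cannot. Call a reduction *plain* if it is one of the distance-based tests of their framework that use no implied profits, conflicts, or upper bounds. Extended reductions of any depth are included. We prove that plain reductions never raise the bound of the hypergraphic LP relaxation, so they solve an instance only if this relaxation is exact on it. For unlimited depth, the hypergraphic bound is the smallest monotone bound with this property. Both concepts pass this limit. One deletion by the implied bottleneck Steiner distance, followed by plain reductions, solves a nine-vertex instance with a hypergraphic integrality gap. For conflicts no comparable limit exists: every instance has a supergraph, of size exponential in the number of terminals, on which plain reductions and conflict clique cuts lift the bidirected cut bound to at least $1-\varepsilon$ times the original optimum.

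**Keywords** Steiner tree problem · Reduction techniques · Hypergraphic relaxation

## 1 Introduction

An instance of the *Steiner tree problem in graphs* (SPG) consists of a connected graph $G=(V,E)$, positive edge costs $c$, and a set $T\subseteq V$ of *terminals*. One seeks a cheapest tree in $G$ that contains $T$. Exact solvers first shrink the instance by reduction techniques, and then compute lower bounds from a linear program (LP).

Both ingredients have been strengthened repeatedly. The tests of Duin and Volgenant [5,6] grew into extended reduction techniques [10], which enumerate trees around an edge or a vertex. Rehfeldt and Koch [13] generalized this framework, introduced implied profits, and enlarged the conflict information of [10], from which they derive clique cuts. On the LP side, solvers use the bidirected cut relaxation [16]. The stronger hypergraphic relaxation [4,8,11,15] is mainly known from approximation algorithms [3].

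Reduction tests are usually compared one at a time. For example, the implied bottleneck Steiner distance deletes more edges than the ordinary one [13]. Such a comparison leaves open whether the older tests would catch up if they were iterated and extended without a depth limit. Are implications and conflicts only a faster route to the same result? To decide this, one needs a quantity that no sequence of the other tests can improve. We show that the hypergraphic bound is such a quantity.

It is known that graph transformations can improve the bidirected cut bound [1], and that packing inequalities over full components can improve the hypergraphic bound [2]. We are not aware of an earlier result that describes the reach of extended reductions by a relaxation.

### 1.1 Contribution

Section 3.1 lists the *plain* reductions. They are the distance-based deletion, replacement, and contraction tests of [13] that use no implied profits, conflicts, or upper bounds. The main results are as follows.

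- No sequence of plain reductions raises the hypergraphic bound, whatever the extension depth (Theorem 1).
- For unlimited depth this limit is sharp (Theorem 2). The hypergraphic bound is the smallest monotone bound that plain reductions cannot raise. The supremum of the factors by which they raise the bidirected cut bound equals the worst-case ratio of the two relaxations.
- An edge deletion by implied profits can raise the hypergraphic bound only in a specific situation (Proposition 5). This situation occurs: one such deletion allows us to solve an instance that no sequence of plain reductions solves (Theorem 3).
- Plain reductions of unlimited depth, combined with conflict clique cuts, are not limited by any monotone lower bound other than the optimum itself (Theorem 4, Corollary 4).

The main tool is Pritchard's description of the hypergraphic bound by gainless trees [12], which builds on [4,8]. A closely related connection is proved by Paschmanns and Traub [9, Theorem 1.5]. Our results concern the strength of the techniques and say nothing about running times.

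### 1.2 Preliminaries and notation

We write $I=(G,T,c)$ for an instance, $\operatorname{opt}(I)$ for its optimal value, and $c(H)$ for the cost of a subgraph or edge set $H$. Parallel edges are allowed. For a tree $K\subseteq G$ let $T(K):=V(K)\cap T$. A tree with at least one edge is a *full component* if $T(K)$ is its set of leaves. Input instances have at least two terminals. If reductions leave only one, all optimal values below are zero.

Let $d$ be the shortest path distance. For an edge $f$, let $b_f(v,w)$ be the minimum, over the $v$–$w$ paths that avoid $f$, of the largest edge cost on the path. It is $\infty$ if there is no such path. The *bottleneck Steiner distance* $s(v,w)$ is the minimum of $\max_i d(u_{i-1},u_i)$ over all sequences $v=u_0,u_1,\dots,u_k=w$ whose inner members are terminals.

Fix a root $r\in T$ and replace each edge by two opposite arcs of the same cost. The *bidirected cut bound* $\operatorname{bcr}(I)$ is the minimum cost of an arc vector $\xi\ge0$ such that $\xi(\delta^-(U))\ge1$ for every $U\subseteq V\setminus\{r\}$ that contains a terminal.

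For a partition $\pi$ of $T$ and a nonempty $Q\subseteq T$, let $\rho_\pi(Q)$ be the number of parts that meet $Q$, minus one. The *hypergraphic bound* and its dual form are

$$\operatorname{hyp}(I):=\min\Big\{\sum_K c(K)\,x_K \;\Big|\; x\ge0,\ \sum_K\rho_\pi(T(K))\,x_K\ge|\pi|-1\ \text{ for all }\pi\Big\}\tag{1}$$

$$\phantom{\operatorname{hyp}(I):}=\max\Big\{\sum_\pi(|\pi|-1)\,y_\pi \;\Big|\; y\ge0,\ \sum_\pi\rho_\pi(T(K))\,y_\pi\le c(K)\ \text{ for all }K\Big\}.\tag{2}$$

Here $\pi$ has at least two parts, and $K$ ranges over the trees that contain a terminal. Pruning such a tree and splitting it at its terminals gives full components of no larger total cost and no smaller total $\rho_\pi$. So it suffices to consider full components, as in [4,8]. It holds that $\operatorname{bcr}\le\operatorname{hyp}\le\operatorname{opt}$ [4,11]. The *load* of an edge $f$ is $x(f):=\sum_{K:f\in E(K)}x_K$.

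An *enlargement* of $I$ is obtained by adding edges and non-terminals. A function $F$ on instances is *monotone* if $F(J)\le F(I)$ for each enlargement $J$ of $I$. The functions $\operatorname{bcr}$, $\operatorname{hyp}$, and $\operatorname{opt}$ are monotone.

## 2 From shortcuts to the hypergraphic bound

A *shortcut* is a new edge of positive cost between two terminals. We write $I+B$ for the enlargement of $I$ by a set $B$ of shortcuts. This section expresses fractional solutions for $I$ through minimum Steiner trees of $I+B$, to which reduction tests apply.

### 2.1 Gainless trees

Let $B$ be a spanning tree on $T$ that consists of shortcuts. We call $B$ *gainless* if it is a minimum Steiner tree of $I+B$. For $\theta\ge0$, let $\pi_\theta$ be the partition of $T$ into the components formed by the shortcuts of cost at most $\theta$. Define

$$\mu_B(Q):=\int_0^\infty\rho_{\pi_\theta}(Q)\,d\theta .$$

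The weight of a minimum spanning tree (MST) is the integral over $\theta$ of the number of components at threshold $\theta$, minus one. This formula gives the following facts.

**Observation 1** *Let $\emptyset\ne Q\subseteq T$.*

(a) *$\mu_B(T)=c(B)$, and $\mu_B(\{t,t'\})$ is the largest cost on the $t$–$t'$ path in $B$.*

(b) *$\mu_B(Q)$ is the weight of an MST on $Q$ for the weights $\mu_B(\{t,t'\})$.*

(c) *Some $B_Q\subseteq B$ of cost $c(B)-\mu_B(Q)$ joins every terminal to $Q$.*

Let $y^B_\pi$ be the length of the interval $\{\theta\mid\pi_\theta=\pi\}$. The vector $y^B$ has objective value $c(B)$ in (2). It is feasible if and only if

$$\mu_B(T(K))\le c(K)\quad\text{for all }K.\tag{3}$$

The next proposition is the gainless tree formulation of [12]. We include a proof, because we need shortcuts of positive cost. It uses the following inequality [4, Lemma 2.8]. Let $\pi\wedge\pi'$ be the coarsest common refinement of two partitions. For $X\in\pi$, let $\pi'_X$ arise from $\pi'$ by merging the parts that meet $X$. Then

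$$|\pi|\,\rho_{\pi'}(Q)+\rho_\pi(Q)\ \ge\ \rho_{\pi\wedge\pi'}(Q)+\sum_{X\in\pi}\rho_{\pi'_X}(Q)\tag{4}$$

for all nonempty $Q\subseteq T$, with equality for $Q=T$.

**Proposition 1** *A spanning tree $B$ of shortcuts is gainless if and only if it satisfies (3). The maximum cost of a gainless tree is $\operatorname{hyp}(I)$.*

*Proof* The subgraph $K\cup B_{T(K)}$ connects $T$ and has cost $c(K)+c(B)-\mu_B(T(K))$. Hence a gainless tree satisfies (3). Conversely, assume (3). The only new full components of $I+B$ are the shortcuts, and they satisfy (3) with equality. So $y^B$ is dual feasible for $I+B$, and $\operatorname{opt}(I+B)\ge c(B)$. This proves the first claim. It also shows that gainless trees cost at most $\operatorname{hyp}(I)$.

Among the optimal solutions of (2), choose $y$ such that the vector of sums $\sum_{|\pi|=j}y_\pi$, for $j=|T|,\dots,2$, is lexicographically largest. Suppose that its support contains $\pi$ and $\pi'$, neither of which refines the other. For small $\eta>0$, decrease $y_{\pi'}$ by $|\pi|\eta$ and $y_\pi$ by $\eta$. Add $\eta$ to $y_{\pi\wedge\pi'}$ and to $y_{\pi'_X}$ for each $X\in\pi$, ignoring the partition $\{T\}$. By (4), the result is feasible and optimal. It is lexicographically larger, because $\pi\wedge\pi'$ has more parts than both $\pi$ and $\pi'$. This contradiction shows that the support is a chain $\pi^1,\dots,\pi^\ell$, ordered from fine to coarse.

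Suppose that $\pi^1$ is not the partition into singletons. Move a small weight from $\pi^1$ to that partition, which increases the objective. The constraint of a full component $K$ changes only if $K$ has two terminals in one part of $\pi^1$. Such a constraint has slack, because removing one of these two leaves gives a cheaper tree with the same left-hand side. So the move is feasible, a contradiction.

Set $\pi^{\ell+1}:=\{T\}$. For $i=1,\dots,\ell$, merge the parts of $\pi^i$ into those of $\pi^{i+1}$ by a minimal set of shortcuts, each of cost $y_{\pi^1}+\dots+y_{\pi^i}$. The resulting tree $B$ has $y^B=y$. It is therefore gainless and has cost $\operatorname{hyp}(I)$. □

### 2.2 Fractional solutions

Complementary slackness yields the two properties needed for contractions and implied profits.

**Proposition 2** *Let $x$ be optimal for (1), and let $B$ be a gainless tree of maximum cost.*

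(a) *Each tree $K$ with $x_K>0$ is contained in a minimum Steiner tree of $I+B$.*

(b) *Let $U\subseteq V$ and $f\in E$. Assume that a shortcut in $B$ has exactly one end in $U$ and is cheaper than every edge in $\delta_G(U)\setminus\{f\}$. Then $x(f)\ge1$.*

*Proof* (a) Since $y^B$ is optimal for (2), it holds that $c(K)=\mu_B(T(K))$. So the connected subgraph $K\cup B_{T(K)}$ has cost $c(B)=\operatorname{opt}(I+B)$. Costs are positive, so it is a minimum Steiner tree.

(b) Let $\theta$ be the cost of the shortcut, and let $X\in\pi_\theta$ contain its ends. The constraint of $\pi_\theta$ in (1) holds with equality. Indeed, either $y^B_{\pi_\theta}>0$, or $\pi_\theta=\{T\}$ and both sides vanish. Split $X$ into $X\cap U$ and $X\setminus U$, and subtract this equality from the constraint of the new partition. It follows that the trees meeting both $X\cap U$ and $X\setminus U$ have total weight at least one.

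Let $K$ be such a tree with $x_K>0$. It contains a path between two terminals $t,t'\in X$ that uses an edge $e\in\delta_G(U)$. By (a), $K$ lies in a minimum Steiner tree $S$ of $I+B$. Removing $e$ from $S$ separates $t$ from $t'$. Some shortcut on the $t$–$t'$ path in $B$ reconnects the two parts, and it costs at most $\theta$. Hence $c(e)\le\theta$, which forces $e=f$. □

Our examples use the following fractional solution.

**Observation 2** *Let three trees share a terminal $r$, and let every other terminal lie in at least two of them. Then $\operatorname{hyp}(I)$ is at most half of their total cost.*

Indeed, each part of a partition that misses $r$ is met by at least two of the trees. So weight $1/2$ on each tree is feasible for (1).

## 3 From the hypergraphic bound to the limit of plain reductions

### 3.1 Plain reductions

An *elimination* is an edge deletion, a node replacement, or a path replacement. Node replacement removes a non-terminal $z$ and combines any two edges $\{u,z\},\{z,u'\}$ into an edge $\{u,u'\}$ of their total cost. Path replacement [13, Sect. 3.2] treats an edge between two non-terminals similarly. Vertices that lose their connection to $T$ are dropped.

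An elimination is *plain* if one of the following criteria justifies it.

1. The degree tests for non-terminals, or the test $s(v,w)<c(\{v,w\})$ of [5]. Equality is allowed if $s$ is computed without the tested edge.
2. The replacement test $BD_m$ of [6], or Propositions 4 and 6 of [13].
3. The extension framework [13, Algorithm 1], with any depth and any order of extension. It may use Theorem 3, Corollary 3, and Proposition 7 of [13], the last with $s$ in place of the implied distance.

We recall how the framework works. Let $Y$ be a tree whose inner vertices are non-terminals. It is *peripherally contained* in a tree $S\supseteq Y$ if $S$ has no further edges at these inner vertices. To *rule out* $Y$ means to show that no minimum Steiner tree contains it peripherally. An edge can be deleted once it is ruled out. A non-terminal can be replaced once all stars with at least three edges around it are ruled out.

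To rule out $Y$, it suffices to pick a non-terminal leaf and rule out every tree obtained by adding a nonempty set of edges at this leaf. Our constructions end this recursion with two special cases of [13, Theorem 3 and Proposition 7]:

- **(R1)** In the complete graph on $V$ with weights $s$, some tree of weight less than $c(Y)$ contains all leaves of $Y$.
- **(R2)** The path in $Y$ between two vertices $u,u'$ has an edge of cost greater than $s(u,u')$.

A *plain contraction* is given by the NSV test of [6]. If $f=\{v,w\}$ and two distinct terminals $t,t'$ satisfy

$$d(t,v)+c(f)+d(w,t')\le b_f(t,t'),\tag{5}$$

then $f$ is contracted into a terminal. This covers terminals of degree one.

A *plain reduction* is a plain elimination or a plain contraction. For a sequence of reductions, $\varphi$ denotes the total cost of the contracted edges. The sequence *solves* $I$ if one terminal remains, in which case $\varphi=\operatorname{opt}(I)$. The reduced cost test [13, Proposition 8] and the conflict tests [13, Corollaries 2 and 4] are not plain.

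### 3.2 The limit

Plain eliminations never inspect the full set of edges at a terminal. They therefore remain correct when shortcuts are added.

**Proposition 3** *Let $I'$ arise from $I$ by a plain elimination. Then $\operatorname{opt}(I'+B)=\operatorname{opt}(I+B)$ for every set $B$ of shortcuts. Consequently, $\operatorname{hyp}(I')=\operatorname{hyp}(I)$.*

*Proof* Shortcuts do not change the edges at any non-terminal, which settles the degree tests. Every other criterion consists of inequalities of one form. The larger side is the cost of a set of edges of $G$. The smaller side is built from distances $d$ or $s$, taken in $G$, in $G$ without the tested edge, or in $G$ with parts of the tested tree contracted. It is a sum of terms, each of which is a single distance, the weight of a minimum Steiner tree or MST, or the sum of a fixed number of largest MST weights. All these terms are nondecreasing in the distances.

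Shortcuts increase no distance, so every inequality that was verified in $I$ holds in $I+B$. The cases to be covered are also the same, because edge sets are enumerated only at non-terminals. Thus the same argument justifies the elimination in $I+B$. Its result is $I'+B$, which proves the first claim.

It follows that $I$ and $I'$ have the same gainless trees. Proposition 1 gives the second claim. □

This argument fails for contractions, since shortcuts can decrease the right-hand side of (5). We use the load of the contracted edge instead.

**Proposition 4** *If $f$ satisfies (5) and $I'$ arises from contracting $f$, then $\operatorname{hyp}(I')+c(f)\le\operatorname{hyp}(I)$.*

*Proof* First assume that (5) is strict, and let $\beta:=b_f(t,t')$. Then $d(t,t')<\beta$. Let $U$ be the set of vertices reachable from $t$ by edges other than $f$ of cost less than $\beta$. Then $t'\notin U$, and each edge in $\delta_G(U)\setminus\{f\}$ costs at least $\beta$.

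Choose $x$ and $B$ as in Proposition 2. Applying (3) to a shortest $t$–$t'$ path gives $\mu_B(\{t,t'\})<\beta$. By Observation 1(a), a shortcut of cost less than $\beta$ leaves $U$. Proposition 2(b) yields $x(f)\ge1$.

Move the weight of each tree $K$ to a spanning tree $K'$ of its image in $I'$. The total cost falls by at least $c(f)x(f)\ge c(f)$. For feasibility, take a partition $\pi'$ of the terminal set $T'$ of $I'$. Let $\pi$ be the partition of $T$ into the nonempty preimages of its parts.

If $|\pi|=|\pi'|$, then $K'$ meets at least as many parts of $\pi'$ as $K$ meets parts of $\pi$. So the constraint of $\pi'$ follows from that of $\pi$. Otherwise, both ends of $f$ are non-terminals and the new terminal forms a part of its own. Then $|\pi'|=|\pi|+1$, and each tree that contains $f$ meets one additional part. The constraint of $\pi'$ now follows from that of $\pi$ and $x(f)\ge1$.

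If (5) holds with equality, decrease $c(f)$ by a small $\eta>0$. This makes (5) strict, leaves $I'$ unchanged, and does not increase $\operatorname{hyp}(I)$. Hence $\operatorname{hyp}(I')+c(f)-\eta\le\operatorname{hyp}(I)$. Let $\eta$ tend to zero. □

Induction over the sequence of reductions gives the first main result.

**Theorem 1** *Let $I'$ arise from $I$ by any sequence of plain reductions. Then*

$$\operatorname{bcr}(I')+\varphi\ \le\ \operatorname{hyp}(I')+\varphi\ \le\ \operatorname{hyp}(I).$$

*In particular, plain reductions solve $I$ only if $\operatorname{hyp}(I)=\operatorname{opt}(I)$.*

The theorem extends to any further elimination test that stays correct under all shortcuts. Moreover, $\operatorname{bcr}(I)=\operatorname{hyp}(I)$ whenever no non-terminal has three non-terminal neighbors [7]. This gives the following.

**Corollary 1** *If no non-terminal of $I$ has three non-terminal neighbors, then no sequence of plain reductions raises the bidirected cut bound of $I$.*

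### 3.3 The limit is sharp

In this section and in Sect. 5, the extension depth is unlimited. Call a full component *dominated* if it satisfies (R1). Since $s\le d$, this holds in particular if a cheaper tree in $G$ contains its terminals.

**Observation 3** *An edge can be deleted by a plain elimination if all full components that contain it are dominated. A non-terminal can be replaced by a plain elimination if all full components in which it has degree at least three are dominated.*

To see this, start from the edge or from a star, and keep extending at a non-terminal leaf. Each branch of the enumeration ends either at a leaf with no possible extension, or at a full component, to which (R1) applies.

**Theorem 2** *For every instance $I$ and every $\varepsilon\in(0,1)$, there is a set $B$ of $|T|-1$ shortcuts such that plain reductions of unlimited depth solve $I+B$, with $\varphi=(1-\varepsilon)\operatorname{hyp}(I)$.*

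*Proof* Let $B^*$ be a gainless tree of cost $\operatorname{hyp}(I)$. Obtain $B$ by multiplying its costs by $1-\varepsilon$. In any instance with terminal set $T$ that contains $B$, any two terminals satisfy $s(t,t')\le\mu_B(\{t,t'\})$. Let $K\subseteq G$ be a full component. By Observation 1(b) and (3), an MST on $T(K)$ for the weights $s$ has weight at most

$$\mu_B(T(K))=(1-\varepsilon)\,\mu_{B^*}(T(K))<c(K).$$

So $K$ is dominated, and this remains true when edges of $G$ are deleted. A full component that contains an edge of $G$ contains no shortcut. By Observation 3, all edges of $G$ can therefore be deleted. Each edge of the remaining tree $B$ is a bridge between terminals and satisfies (5). □

Call a function $F$ on instances *immune* if $F(I')+\varphi\le F(I)$ whenever $I'$ arises from $I$ by plain reductions. The two theorems characterize the hypergraphic bound without reference to an LP.

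**Corollary 2** *The function $\operatorname{hyp}$ is monotone and immune. Every nonnegative, monotone, immune function $F$ satisfies $F\ge\operatorname{hyp}$.*

*Proof* Immunity of $\operatorname{hyp}$ is Theorem 1. For $B$ as in Theorem 2, it holds that $F(I)\ge F(I+B)\ge(1-\varepsilon)\operatorname{hyp}(I)$. □

**Corollary 3** *Over all instances $I$ and all sequences of plain reductions,*

$$\sup\frac{\operatorname{bcr}(I')+\varphi}{\operatorname{bcr}(I)}=\sup\frac{\operatorname{hyp}(I)}{\operatorname{bcr}(I)} .$$

*Proof* Theorem 1 gives "$\le$". For "$\ge$", apply the reductions of Theorem 2 to $I+B$, and use $\operatorname{bcr}(I+B)\le\operatorname{bcr}(I)$. □

The right-hand side is at least $6/5$ [14, Corollary 1.4] and at most $12/7$ [9, Theorems 1.3 and 1.5].

## 4 From implications to stronger bounds

Let $f=\{z,t\}$ join a non-terminal $z$ to a terminal $t$. We call $f$ a *profit edge* if $b_f(z,t)>c(f)$, and the difference is its *profit*. A walk through $z$ that does not use $f$ may subtract this profit from its cost. The *implied bottleneck Steiner distance* $s_p\le s$ is built from these discounted costs [13, Sect. 2.2]. If $s_p(v,w)<c(\{v,w\})$, then no minimum Steiner tree contains $\{v,w\}$ [13, Theorem 2].

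We need two immediate consequences of the definition. First, adding shortcuts that change no profit does not increase $s_p$. Second, if a path $(v,z,w)$ avoids a profit edge of profit $p$ at the non-terminal $z$, then

$$s_p(v,w)\le\max\big\{c(\{v,z\}),\ c(\{z,w\}),\ c(\{v,z\})+c(\{z,w\})-p\big\}.\tag{6}$$

### 4.1 When the limit persists

Shortcuts can destroy profits, so Proposition 3 does not carry over. However, the shortcuts of a maximum gainless tree affect only profit edges of load at least one.

**Proposition 5** *Let $e$ be ruled out by the test $s_p(v,w)<c(\{v,w\})$, or by the framework of Sect. 3.1 with $s_p$ allowed in [13, Proposition 7]. Assume that (1) has an optimal solution $x$ with $x(f)<1$ for every profit edge $f$. Then deleting $e$ does not change the hypergraphic bound.*

*Proof* Let $B$ be a gainless tree of maximum cost. Consider a profit edge $f=\{z,t\}$, and let $\beta:=b_f(z,t)$. Let $U$ be the set of vertices reachable from $z$ in $G$ by edges other than $f$ of cost less than $\beta$. Since $x(f)<1$, Proposition 2(b) shows that no shortcut of cost less than $\beta$ leaves $U$. So $b_f(z,t)=\beta$ also holds in $I+B$. Shortcuts create no new profit edges, so all profits are unchanged.

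As in the proof of Proposition 3, the argument that rules out $e$ now applies to $I+B$. Proposition 2(a) gives $x(e)=0$. Hence $x$ remains feasible after the deletion. □

### 4.2 Passing the limit

The assumption on the loads cannot be dropped, and the effect can decide whether reductions solve an instance.

**Theorem 3** *There is an instance with nine vertices that no sequence of plain reductions solves, but that is solved by one deletion based on $s_p$ followed by plain reductions.*

*Proof* Take terminals $t_0,\dots,t_4$, non-terminals $v_1,v_2,v_3,z$, and the following edges.

| Edges | Cost |
|---|---|
| $\{v_1,t_3\},\ \{v_2,t_3\},\ \{v_1,z\},\ \{v_2,z\}$ | 3 |
| $\{v_3,t_1\},\ \{v_3,t_2\}$ | 8 |
| $\{z,t_0\},\ \{z,t_4\}$ | 10 |
| $\{v_1,t_1\},\ \{v_2,t_2\}$ | 13 |
| $\{v_3,z\}$ | 14 |
| $\{v_3,t_4\}$ | 15 |
| $\{t_0,t_3\}$ | 20 |

We reduce the instance in five steps.

1. The edge $\{z,t_0\}$ has profit $20-10=10$. By (6), $s_p(v_3,t_4)\le\max\{14,10,14\}<15$. Delete $\{v_3,t_4\}$. All later steps are plain.
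2. Delete $\{t_0,t_3\}$, because $d(t_0,t_3)=16<20$.
3. Extend the edge $\{v_3,z\}$ at $z$. For $i=1,2$, the sequence $v_3,t_i,v_i$ gives $s(v_3,v_i)\le13<14$. So (R2) rules out every extension that contains $\{z,v_1\}$ or $\{z,v_2\}$. For $j=0,4$, the sequence $v_3,t_1,t_3,t_j$ gives $s(v_3,t_j)\le16$. The extensions by one of $\{z,t_0\},\{z,t_4\}$ give trees of cost $24>16$, and the extension by both gives cost $34>32$. So (R1) rules them out. Delete $\{v_3,z\}$.
4. The terminals $t_0$ and $t_4$ now have degree one. Contract their edges, at cost 20. Replace $v_3$, which has degree two, by an edge $\{t_1,t_2\}$ of cost 16.
5. For $i=1$ and then $i=2$, the edge $\{t_i,v_i\}$ satisfies (5) with the terminals $t_i,t_3$. Indeed, $13+3\le16$, and the only other edge at $t_i$ costs 16. Contract both edges, at cost 26. A cycle on four terminals with edge costs 3 remains. Three further contractions by (5) cost 9.

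Thus $\operatorname{opt}(I)=55$. For $i=1,2$, let $K_i$ consist of the three edges at $v_i$ together with $\{z,t_0\}$ and $\{z,t_4\}$. Let $K_3$ be the star with center $v_3$ and leaves $t_1,t_2,t_4$. These trees share $t_4$, and every other terminal lies in two of them. By Observation 2,

$$\operatorname{hyp}(I)\le\tfrac12(39+39+31)<55 .$$

Theorem 1 shows that plain reductions do not solve $I$. □

In Step 1 the profit lets $z$ act like a terminal, while Step 3 extends through $z$ as a non-terminal. Plain reductions can give $z$ the first role only by contracting it into a terminal, which removes the second.

## 5 From conflicts to exact bounds

Consider a sequence of edge deletions and node replacements, each of which retains all optimal solutions. By [13, Proposition 5], no minimum Steiner tree of the resulting instance $I'$ contains two edges that descend from the same replacement. Each replacement therefore gives a *clique cut*: the values $\xi$ on all arcs of these edges sum to at most one. Let $\operatorname{bcr}_{\mathrm{cl}}(I')$ be the bidirected cut bound with these cuts. Then $\operatorname{bcr}_{\mathrm{cl}}(I')\le\operatorname{opt}(I')$.

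### 5.1 A single replacement

One replacement, without any extension, can already pass the hypergraphic bound. We modify a well-known instance with integrality gap $10/9$; see [14, Fig. 1].

Take terminals $r,t_1,t_2,t_3$ and non-terminals $v_1,v_2,v_3,z$. Join $v_i$ to $t_j$ at cost 1 for all $i\ne j$. For a small $\eta>0$, join $z$ to each $v_i$ at cost $1+\eta$, and to $r$ at cost $\eta$. The three edges at $v_i$ form a tree together with $\{z,r\}$. Observation 2 gives $\operatorname{hyp}(I)\le9/2+3\eta$.

It holds that $s(v_i,v_j)\le1$ and $s(v_i,r)\le1+2\eta$. A star at $z$ whose leaves are $r$ and $k\ge2$ of the $v_i$ costs $k+(k+1)\eta>k+2\eta$. The star with leaves $v_1,v_2,v_3$ costs more than 2. So (R1) rules out all these stars. Replace $z$, and delete the new edges $\{v_i,v_j\}$ by the bottleneck test.

With root $r$, let $A_{rv}$, $A_{vt}$, and $A_{tv}$ be the sums of $\xi$ over the arcs $(r,v_i)$, $(v_i,t_j)$, and $(t_j,v_i)$, respectively. The root cut and the clique cut give $A_{rv}=1$. The three sets $\{t_j\}$ give $A_{vt}\ge3$. The three sets formed by a $t_j$ and its two neighbors give $2A_{rv}+A_{tv}\ge3$. Hence

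$$\operatorname{bcr}_{\mathrm{cl}}(I')\ge(1+2\eta)+3+1=5+2\eta ,$$

which is the cost of a Steiner tree. The new bound is exact, while the hypergraphic bound is not.

### 5.2 The general case

For unlimited depth, the counterpart of Theorem 2 holds with the optimum in place of the hypergraphic bound.

**Theorem 4** *For every instance $I$ and every $\varepsilon\in(0,1)$, there is an enlargement $J$, with $O(2^{|T|}|V|)$ additional edges, that has the following property. Plain edge deletions and node replacements of unlimited depth, each retaining all optimal solutions, turn $J$ into an instance $J'$ with*

$$\operatorname{bcr}_{\mathrm{cl}}(J')=\operatorname{opt}(J)\ge(1-\varepsilon)\operatorname{opt}(I).$$

*Proof* The idea is to put all edges at each terminal in conflict, so that every terminal must be a leaf.

For each $X\subseteq T$ with $|X|\ge2$, let $\sigma(X)$ be the minimum cost of a tree in $G$ that contains $X$. Add a disjoint copy $K_X$ of such a tree, with all vertices non-terminals and all costs multiplied by $1-\varepsilon$. Let $t^X$ be the copy of $t\in X$.

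Choose $\eta>0$ with $2\eta|T|<\varepsilon\min_{e\in E}c(e)$. For each $t\in T$, add a non-terminal $z_t$. Join it at cost $\eta$ to $t$ and to every $t^X$ with $t\in X$. This defines $J$. Together with the paths $(t^X,z_t,t)$ for $t\in X$, the copy $K_X$ forms a tree $\hat K_X$ of cost

$$\gamma(X):=(1-\varepsilon)\sigma(X)+2\eta|X|<\sigma(X).$$

First, we delete $E$. The graph $G$ meets the new part only in terminals. So a full component $K$ that contains an edge of $E$ lies in $G$, and it costs at least $\sigma(T(K))>\gamma(T(K))$. It is dominated, and Observation 3 applies. Let $G_0$ be the remaining graph.

Second, we replace the vertices $z_t$ one by one. They are pairwise non-adjacent and have no common neighbors, so each inserted edge stands for two edges of $G_0$. Each $\hat K_X$ survives with its cost unchanged.

At any stage, let $K$ be a full component in which a remaining vertex $z_{t_0}$ has degree at least three, and let $X:=T(K)$. Expanding the inserted edges of $K$ gives a connected subgraph $H\subseteq G_0$ that contains $X$, with $c(H)\le c(K)$. Map each copied vertex to its original, and each $z_t$ to $t$. The image of $H$ is a connected subgraph of $G$ that contains $X$. Hence the copied edges in $H$ cost at least $(1-\varepsilon)\sigma(X)$.

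Furthermore, $H$ has at least two edges at $z_t$ for each $t\in X$, and at least three at $z_{t_0}$. These are at least $2|X|+1$ further edges of cost $\eta$. So $c(K)>\gamma(X)$, and $K$ is dominated. By Observation 3, $z_{t_0}$ can be replaced. All comparisons have been strict, so all optimal solutions are retained. Let $J'$ be the final instance.

Third, let $\xi$ be feasible for $\operatorname{bcr}_{\mathrm{cl}}(J')$, with root $r$. All edges at a terminal $t$ were created by replacing $z_t$. The arcs that leave $r$ have total value at least one, and so do the arcs that enter any other terminal. These arcs exhaust the clique cuts. Thus $\xi$ vanishes on all arcs between different copies and on all arcs that leave a terminal other than $r$. Moreover, the values $\lambda_X:=\xi(r,r^X)$, for $X\ni r$, sum to one.

For $t\in T\setminus\{r\}$, consider the set formed by $t$ and all copies $K_X$ with $t\in X$. Its cut constraint gives $\sum_{X\supseteq\{r,t\}}\lambda_X\ge1$. So $\lambda_X=0$ unless $X$ contains every terminal. Hence $K_T$ is the only copy reachable from $r$ by arcs of positive value.

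By the max-flow min-cut theorem, $\xi$ supports a unit flow from $r$ to each other terminal. This flow must follow the unique path in $\hat K_T$. These paths cover $\hat K_T$, so $\xi$ costs at least $\gamma(T)$. Finally,

$$\gamma(T)\le\operatorname{bcr}_{\mathrm{cl}}(J')\le\operatorname{opt}(J')=\operatorname{opt}(J)\le\gamma(T),$$

and $\gamma(T)\ge(1-\varepsilon)\operatorname{opt}(I)$. □

**Corollary 4** *Let $I'$ range over the instances obtained from $I$ by plain edge deletions and node replacements that retain all optimal solutions.*

(a) *If $F$ is monotone and $\operatorname{bcr}_{\mathrm{cl}}(I')\le F(I)$ for all $I$ and $I'$, then $F\ge\operatorname{opt}$.*

(b) *The supremum of $\operatorname{bcr}_{\mathrm{cl}}(I')/\operatorname{hyp}(I)$ over all $I$ and $I'$ equals the integrality gap of the hypergraphic relaxation.*

*Proof* Take $J$ and $J'$ from Theorem 4. For (a), $F(I)\ge F(J)\ge\operatorname{bcr}_{\mathrm{cl}}(J')\ge(1-\varepsilon)\operatorname{opt}(I)$. For (b), the upper bound follows from $\operatorname{bcr}_{\mathrm{cl}}(I')\le\operatorname{opt}(I)$. The lower bound follows from Theorem 4 and $\operatorname{hyp}(J)\le\operatorname{hyp}(I)$. □

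This integrality gap is at least $8/7$, by an example of Skutella reported in [8].

## 6 Conclusion and outlook

The hypergraphic bound is the smallest monotone limit of plain reductions of unlimited depth. Implied profits and conflict cuts both pass it, so deeper extension cannot replace either of them. These are worst-case statements. They are consistent with the small speed-ups from clique cuts reported in [13].

Three questions remain open. First, we have not determined the smallest monotone bound that is also immune to reductions with implied profits. Theorem 3 shows only that it exceeds the hypergraphic bound on some instance. Second, Theorem 1 holds for every depth, but Theorems 2 and 4 use unlimited depth, and a fixed depth may have a smaller limit. Third, tests that use reduced costs and an upper bound are not covered, and their reach may require a different kind of description.
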